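\documentclass[10pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\K}{\mathcal K}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\parbox{0.96\textwidth}{#1}}\par\medskip}

\begin{document}

\title{A short convergence proof for the interior point method with a quasi-tangential subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the global convergence theorem for the interior point method of Qiu and Chen. The main difficulty is to keep the iterates away from the boundary, since no merit function controls the barrier term. We settle it with one inner product, which bounds the search direction and the dual estimate together. A backtracking argument and the Cauchy--Schwarz inequality then give the theorem. No estimate for the inverse of a KKT matrix, perturbation theorem or Lipschitz constant is needed.
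\end{abstract}

\textbf{keywords:} Constrained optimization; Interior point method; Trust funnel; Bounded multipliers; Global convergence

\section{Introduction}

This paper concerns the convergence of an interior point method for the problem
\begin{equation}\label{nlp}
\min\ f(x)\quad\textrm{s.t.}\quad c(x)=0,\ \ x\geq0,
\end{equation}
where $f:R^n\to R$ and $c:R^n\to R^m$ are continuously differentiable. The method, due to Qiu and Chen \cite{QC}, works on the barrier problems
\begin{equation}\label{bar}
\min\ \varphi(x):=f(x)-\mu\sum_{i=1}^n\ln x^{(i)}\quad\textrm{s.t.}\quad c(x)=0
\end{equation}
for values of $\mu$ that decrease to zero. It replaces the null space constraint on the tangential step by a quadratic penalty. The main result of \cite{QC}, Theorem 4.8, states that the inner loop produces KKT points of \eqref{bar}. Theorem 4.9 there draws the consequence for \eqref{nlp}.

Steps are accepted by a variant of the trust funnel of Gould and Toint \cite{GT}; see \cite{CGRT} for another interior point funnel method. Funnel arguments can be brief, as the feasibility proof of Kiessling, Leyffer and Vanaret \cite[Theorem 1]{KLV} shows. Their SQP method, however, has no barrier term, and it enters a restoration phase when steps become short. Here one has to prove that the iterates cannot jam against the boundary.

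The closest result of that kind is due to W\"achter and Biegler \cite[Theorem 3]{WB05}, whose analysis was recently adapted to optimal control by Xu and Shames \cite{XS}. The idea is that sufficiently small components of the iterate cannot decrease. To establish this, \cite{QC} follows \cite{WB05}: it scales and partitions the Newton system, bounds the inverse of a KKT block, and forms a Schur complement. It then applies a perturbation theorem for linear systems and a covering argument. Explicit step length estimates and four lemmas on limits complete the analysis.

We keep the idea of W\"achter and Biegler, and the usual case distinction on the number of funnel reductions, but replace the matrix analysis. Linearized complementarity reads $x^{(i)}y^{(i)}+z^{(i)}d^{(i)}=\mu$, where $d$ is the step, $z>0$ the current dual vector and $y$ the new dual estimate. If $y$ is bounded, a small $x^{(i)}$ forces $d^{(i)}\geq0$. We bound $y$ and $d$ together by multiplying the stationarity equation by one null space vector. The ingredients are classical. Bounding multipliers through a constraint qualification is familiar from Gauvin \cite{Ga}, and applying $4ab\leq(a+b)^2$ to linearized complementarity is standard in linear programming \cite{Wr}.

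Section 2 recalls the algorithm, and Section 3 records the monotonicity of the funnel. Section 4 contains the convergence proof. Section 5 shows that two conventions on the regularization, which are implicit in the proofs of \cite{QC}, cannot be omitted.

\emph{Notations:} The norm $\|\cdot\|$ is Euclidean, $x^{(i)}$ is a component of $x$, $e$ is the vector of ones and $e_i$ is a coordinate vector. We write $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$ and $h(x)=\|c(x)\|$. A subscript $k$ denotes evaluation at $x_k$, and we abbreviate $g_k=\nabla\varphi(x_k)$ and $A_k=\nabla c(x_k)\in R^{n\times m}$. The letter $C$ stands for positive constants independent of $k$.

\section{Algorithm Description}

\subsection{The Primal-Dual Barrier Method}

Optimality is measured, as in \cite{WB06}, by
\[
E_\mu(x,\lambda,z)=\max\left\{\frac{\|\nabla f(x)+\nabla c(x)\lambda-z\|}{s_d},\ \frac{\|Xz-\mu e\|}{s_c},\ \|c(x)\|\right\},
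\]
where, for a fixed $s_{\max}>1$,
\[
s_d=\max\left\{1,\frac{\|\lambda\|_1+\|z\|_1}{(m+n)s_{\max}}\right\},\qquad
s_c=\max\left\{1,\frac{\|z\|_1}{n\,s_{\max}}\right\}.
\]

\algbox{\textsc{Algorithm 1: Outer Loop}

Take $\mu_j\searrow0$, $\kappa_\epsilon>0$, a tolerance $\epsilon_{tol}$, and $(\hat x_0,\hat\lambda_0,\hat z_0)$ with $\hat x_0,\hat z_0>0$. For $j=0,1,\dots$:
\begin{enumerate}[\bf Step 1]
\item Stop if $E_0(\hat x_j,\hat\lambda_j,\hat z_j)\leq\epsilon_{tol}$.
\item Run Algorithm 3 from this triple with $\mu=\mu_j$, and call its output $(\hat x_{j+1},\hat\lambda_{j+1},\hat z_{j+1})$.
\end{enumerate}}

\subsection{The Funnel Iteration For The Barrier Problem}

Fix $\mu>0$ and parameters $\sigma_1,\sigma_2,b_1,\nu_0>0$, $\delta\in(0,2]$, $\kappa_\sigma>1$ and $\kappa_1,\kappa_2,\kappa_h,\bar\kappa_h,\rho,\tau\in(0,1)$.

If $A_k$ has full column rank, the normal step is $v_k=-A_k(A_k^TA_k)^{-1}c_k$. Otherwise it is the shortest minimizer of $\|c_k+A_k^Tv\|^2+h_k^\delta\|v\|^2$. Let $r_k=\|c_k+A_k^Tv_k\|$.

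Given a symmetric matrix $H_k$ and scalars $\nu_k>0$, $\zeta_k\geq0$, put
\[
W_k=H_k+X_k^{-1}Z_k,\qquad M_k=W_k+\nu_k^{-1}A_kA_k^T+\zeta_kI.
\]
When $M_k$ is positive definite, the quasi-tangential step $t_k$, the search direction and the new multiplier are given by
\begin{equation}\label{step}
M_kt_k=-(g_k+W_kv_k),\qquad d_k=v_k+t_k,\qquad\lambda_{k+1}=\nu_k^{-1}A_k^Tt_k.
\end{equation}
The step must satisfy one of the two pairs of conditions
\begin{align}
-g_k^Td_k&\geq\sigma_1h_k^{\sigma_2},&\|A_k^Tt_k\|&\leq\kappa_1(h_k^{\max}-r_k)&&\text{($f$-iteration)},\label{ftype}\\
-g_k^Td_k&<\sigma_1h_k^{\sigma_2},&\|A_k^Tt_k\|&\leq\kappa_2(h_k-r_k)&&\text{($h$-iteration)},\label{htype}
\end{align}
where $h_k^{\max}$ is the current width of the funnel.

\algbox{\textsc{Algorithm 2: Choosing $\nu_k$ and $\zeta_k$}

Begin with $\zeta_k=0$ and, if $k\geq1$, with $\nu_k=\nu_{k-1}$.
\begin{enumerate}[\bf Step 1]
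\item If $M_k$ is not positive definite and $\nu_k<\nu_k^{\min}$, pick $\zeta_k$ such that $M_k\succeq b_1I$.
\item If $M_k$ is positive definite and the step \eqref{step} satisfies \eqref{ftype} or \eqref{htype}, return.
\item Halve $\nu_k$ and repeat from Step 1.
\end{enumerate}}

\emph{Remark:} The formula in \cite{QC} for the threshold $\nu_k^{\min}$ plays no role in our proof. The size of the shift is left open in \cite{QC}, where the analysis proceeds with $\zeta_k=0$ near accumulation points (proof of Lemma 4.2 there). We allow any rule that keeps $\{\zeta_k\}$ bounded when $\{H_k\}$ is bounded. The value $b_1+\|H_k\|$ is always large enough, and Example \ref{ex1} shows that convergence can fail with unbounded shifts.

Let $\alpha_k^{\max}$ be the largest $\alpha\in(0,1]$ with $x_k+\alpha d_k\geq(1-\tau)x_k$, and let $\ell_k(\alpha)=\|c_k+\alpha A_k^Td_k\|$. An $f$-iteration accepts $\alpha$ if
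\begin{equation}\label{ftest}
\varphi(x_k+\alpha d_k)\leq\varphi_k+\rho\alpha g_k^Td_k\quad\text{and}\quad h(x_k+\alpha d_k)\leq h_k^{\max},
\end{equation}
and an $h$-iteration accepts it if
\begin{equation}\label{htest}
h(x_k+\alpha d_k)\leq(1-\rho)h_k+\rho\ell_k(\alpha).
\end{equation}
An $f$-iteration leaves $h_k^{\max}$ unchanged, while an $h$-iteration sets
\begin{equation}\label{funnel}
h_{k+1}^{\max}=\max\{\kappa_hh_k^{\max},\ \bar\kappa_hh_k+(1-\bar\kappa_h)h_{k+1}\}.
\end{equation}
Finally, the dual estimate $y_k$ is defined by
\begin{equation}\label{comp}
X_ky_k+Z_kd_k=\mu e,
\end{equation}
and $z_{k+1}^{(i)}$ is the number nearest to $y_k^{(i)}$ that satisfies
\begin{equation}\label{reset}
\mu/\kappa_\sigma\leq x_{k+1}^{(i)}z_{k+1}^{(i)}\leq\kappa_\sigma\mu.
\end{equation}

\algbox{\textsc{Algorithm 3: Inner Loop}

Given $(x_0,\lambda_0,z_0)$ with $x_0,z_0>0$, put $h_0^{\max}=\max\{h_0,\min\{10,E_\mu(x_0,\lambda_0,z_0)\}\}$. For $k=0,1,\dots$:
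\begin{enumerate}[\bf Step 1]
\item Return $(x_k,\lambda_k,z_k)$ if $E_\mu(x_k,\lambda_k,z_k)\leq\kappa_\epsilon\mu$.
\item Compute $v_k$. Stop the whole method if $v_k=0$ and $h_k>0$.
\item Obtain $d_k$ and $\lambda_{k+1}$ from Algorithm 2.
\item Let $\alpha_k$ be the first accepted value among $\alpha_k^{\max},\alpha_k^{\max}/2,\alpha_k^{\max}/4,\dots$
\item Set $x_{k+1}=x_k+\alpha_kd_k$, and compute $z_{k+1}$ and $h_{k+1}^{\max}$.
\end{enumerate}}

We say that an algorithm \emph{does not terminate finitely} if it generates infinitely many iterates.

\section{Basic properties of Algorithm 3}

Consider a run of Algorithm 3 that does not terminate finitely. Then $h_0^{\max}>0$, because the test in Step 1 fails at $k=0$. By \eqref{comp}, the first equation in \eqref{step} can be written as
\begin{equation}\label{stat}
y_k=\nabla f_k+H_kd_k+\zeta_kt_k+A_k\lambda_{k+1}.
\end{equation}
The triangle inequality gives
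\begin{equation}\label{model}
\ell_k(\alpha)\leq(1-\alpha)h_k+\alpha\left(r_k+\|A_k^Tt_k\|\right),\qquad0\leq\alpha\leq1.
\end{equation}
The following property of funnels is standard \cite{GT}.

\begin{lemma}\label{lemfun}
For all $k$ we have $h_k\leq h_k^{\max}$ and $0<h_{k+1}^{\max}\leq h_k^{\max}$. The set
$\K_h=\{k\ |\ h_{k+1}^{\max}<h_k^{\max}\}$ consists exactly of the $h$-iterations.
\end{lemma}

\begin{proof}
We use induction on $k$. For an $f$-iteration the claims follow from \eqref{ftest}. In an $h$-iteration $h_k>0$, since otherwise $v_k=0$ and $-g_k^Td_k=t_k^TM_kt_k\geq0$, contrary to \eqref{htype}. Also $r_k<h_k$, because either $r_k=0$, or $r_k^2+h_k^\delta\|v_k\|^2\leq h_k^2$ with $v_k\neq0$. Now \eqref{htype} and \eqref{model} give $\ell_k(\alpha_k)<h_k$, so $h_{k+1}<h_k$ by \eqref{htest}. Hence \eqref{funnel} yields $h_{k+1}<h_{k+1}^{\max}<h_k^{\max}$.
\end{proof}

\section{Global convergence analysis}

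The hypotheses are those of \cite[Assumption 4.1]{QC}. We list (A2) only to preserve the labels, and never use it.

\begin{assumption}\label{ass}
The iterates satisfy the following conditions.
\begin{enumerate}[({A}1)]
\item They lie in a bounded open convex set $\Omega$.
\item $\nabla f$ and $\nabla c$ are Lipschitz continuous on $\Omega$.
\item $\{H_k\}$ is bounded.
\item At every accumulation point $\tilde x$, the columns of $\nabla c(\tilde x)$ and the vectors $e_i$ with $\tilde x^{(i)}=0$ are linearly independent.
\item For every accumulation point $\tilde x$ there is $b>0$ such that $p^TH_kp\geq b\|p\|^2$ whenever $A_k^Tp=0$ and $x_k$ is close enough to $\tilde x$.
\end{enumerate}
\end{assumption}

We continue with an infinite run of Algorithm 3. By (A1), (A4) and compactness, $(A_k^TA_k)^{-1}$ exists and is bounded for large $k$. Therefore
\begin{equation}\label{normal}
r_k=0\quad\text{and}\quad\|v_k\|\leq Ch_k\qquad\text{for all large }k.
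\end{equation}
The next lemma is the key step.

\begin{lemma}\label{lemkey}
Under Assumption \ref{ass}, the sequences $\{d_k\}$ and $\{y_k\}$ are bounded.
\end{lemma}

\begin{proof}
If not, pass to a subsequence on which $\|d_k\|+\|y_k\|\to\infty$ and $x_k\to\tilde x$, and consider only large $k$. Let $\mathcal A=\{i\ |\ \tilde x^{(i)}=0\}$. The vectors $A_k^Td_k$ are bounded, since $v_k$ is bounded and $\|A_k^Tt_k\|\leq h_0^{\max}$. By (A4), the matrix of the linear system
\[
A_k^Tu_k=A_k^Td_k,\qquad u_k^{(i)}=\operatorname{sign}y_k^{(i)}\quad(i\in\mathcal A)
\]
converges to a matrix of full row rank. So its shortest solutions $u_k$ are bounded.

Put $p_k=d_k-u_k$, so that $A_k^Tp_k=0$. Multiply \eqref{stat} by $p_k$, substitute $d_k=p_k+u_k$ and $t_k=p_k+u_k-v_k$, and use (A5):
\begin{equation}\label{inner}
\begin{split}
d_k^Ty_k-u_k^Ty_k&=p_k^T(H_k+\zeta_kI)p_k+p_k^T\bigl(\nabla f_k+H_ku_k+\zeta_k(u_k-v_k)\bigr)\\
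&\geq b\|p_k\|^2-C\|p_k\|.
\end{split}
\end{equation}
We estimate the two terms on the left. By \eqref{comp}, the numbers $x_k^{(i)}y_k^{(i)}$ and $z_k^{(i)}d_k^{(i)}$ have sum $\mu$, so their product is at most $\mu^2/4$. With \eqref{reset} this gives
\[
d_k^Ty_k\leq n\kappa_\sigma\mu/4.
\]
For $i\notin\mathcal A$, both $1/x_k^{(i)}$ and $z_k^{(i)}$ are bounded, so $|y_k^{(i)}|\leq C(1+\|p_k\|)$ by \eqref{comp}. For $i\in\mathcal A$ we have $u_k^{(i)}y_k^{(i)}=|y_k^{(i)}|$. Hence
\[
u_k^Ty_k\geq\|y_k\|_1-C(1+\|p_k\|).
\]
Inserting both estimates in \eqref{inner}, we obtain
\[
b\|p_k\|^2+\|y_k\|_1\leq C(1+\|p_k\|).
\]
This bounds $p_k$, and then $y_k$ and $d_k=p_k+u_k$, a contradiction.
\end{proof}

\begin{theorem}\label{thmint}
Under Assumption \ref{ass}, there is $\tilde\epsilon>0$ such that $x_k\geq\tilde\epsilon e$ for all $k$.
\end{theorem}

\begin{proof}
Let $Y>0$ bound $\|y_k\|$. If $x_k^{(i)}\leq\mu/Y$, then $d_k^{(i)}\geq0$ by \eqref{comp}, so $x_{k+1}^{(i)}\geq x_k^{(i)}$. Otherwise $x_{k+1}^{(i)}\geq(1-\tau)\mu/Y$. By induction, $x_k^{(i)}\geq\min\{x_0^{(i)},(1-\tau)\mu/Y\}$.
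\end{proof}

It follows that $\varphi_k$, $g_k$, $z_k$, $W_k$ and $t_k$ are bounded. Let $\K=\K_h$ if $\K_h$ is infinite, and let $\K$ be the set of all indices otherwise.

\begin{lemma}\label{lemlim}
Under Assumption \ref{ass}, $\ \lim_{k\in\K}h_k=0$ and $\limsup_{k\in\K}(-g_k^Td_k)\leq0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemkey} and Theorem \ref{thmint}, $\inf_k\alpha_k^{\max}>0$, and the segments $[x_k,x_k+\alpha_k^{\max}d_k]$ lie in one compact subset of the open positive orthant. There $\nabla\varphi$ and $\nabla c$ are uniformly continuous. So, as $\alpha\searrow0$ and uniformly in $k$,
\[
\varphi(x_k+\alpha d_k)=\varphi_k+\alpha g_k^Td_k+o(\alpha),\qquad h(x_k+\alpha d_k)=\ell_k(\alpha)+o(\alpha).
\]
Suppose that, on some set of indices, the models $\varphi_k+\alpha g_k^Td_k$ and $\ell_k(\alpha)$ pass the relevant tests with a margin of at least $\gamma\alpha$, where $\gamma>0$ is fixed. Then all $\alpha$ below a fixed positive threshold are accepted, so $\alpha_k$ is bounded away from zero on that set. We apply this twice, taking $k$ so large that $r_k=0$.

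\emph{Case 1: $\K_h$ is infinite.} Suppose that $h_k\geq\epsilon>0$ for infinitely many $k\in\K_h$. For these $k$, \eqref{htype} and \eqref{model} give $h_k-\ell_k(\alpha)\geq(1-\kappa_2)\epsilon\alpha$. The margin in \eqref{htest} is $(1-\rho)(h_k-\ell_k(\alpha))$, so $\alpha_k\geq a$ for some $a>0$. Then $h_k-h_{k+1}\geq\rho(1-\kappa_2)\epsilon a$, and \eqref{funnel} gives
\[
h_k^{\max}-h_{k+1}^{\max}\geq\min\{(1-\kappa_h)\epsilon,\ (1-\bar\kappa_h)\rho(1-\kappa_2)\epsilon a\}.
\]
A positive nonincreasing sequence cannot drop by this much infinitely often. Hence $h_k\to0$ along $\K_h$, and the second claim follows from \eqref{htype}.

\emph{Case 2: $\K_h$ is finite.} Eventually every iteration is an $f$-iteration, $\varphi_k$ is nonincreasing, and $h_k^{\max}$ equals a constant $\bar h>0$. Suppose that $-g_k^Td_k\geq\epsilon>0$ infinitely often. For these $k$, the margins in \eqref{ftest} are at least $(1-\rho)\epsilon\alpha$ and, by \eqref{ftype} and \eqref{model}, $(1-\kappa_1)\bar h\alpha$. So $\alpha_k\geq a>0$ and $\varphi_k-\varphi_{k+1}\geq\rho\epsilon a$ infinitely often, although $\varphi_k$ is bounded. This proves the second claim, and the first follows from \eqref{ftype}.
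\end{proof}

We can now prove the main theorem, \cite[Theorem 4.8]{QC}.

\begin{theorem}\label{thmmain}
Let Assumption \ref{ass} hold for a run of Algorithm 3 that does not terminate finitely.
\begin{enumerate}[(1)]
\item If $\K_h$ is infinite, every accumulation point of $\{x_k\}_{k\in\K_h}$ is a KKT point of \eqref{bar}.
\item If $\K_h$ is finite, every accumulation point of $\{x_k\}$ is a KKT point of \eqref{bar}.
\end{enumerate}
\end{theorem}

\begin{proof}
All limits are taken along $\K$. By Lemma \ref{lemlim} and \eqref{normal}, $v_k\to0$. From \eqref{step},
\[
0\leq t_k^TM_kt_k=-g_k^Td_k+v_k^T(g_k-W_kt_k),
\]
so Lemma \ref{lemlim} gives
\begin{equation}\label{energy}
t_k^TM_kt_k\to0.
\end{equation}
For large $k$, let $P_k=I-A_k(A_k^TA_k)^{-1}A_k^T$ and $q_k=P_k(g_k+W_kv_k)$. Since $A_k^Tq_k=0$, we have $q_k^TM_kq_k=q_k^T(W_k+\zeta_kI)q_k\leq C\|q_k\|^2$, however small $\nu_k$ is. The Cauchy--Schwarz inequality for $M_k$ now yields
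\[
\|q_k\|^2=-q_k^TM_kt_k\leq C\|q_k\|\,(t_k^TM_kt_k)^{1/2}.
\]
Thus $q_k\to0$, and so $P_kg_k\to0$.

Let $\tilde x$ be an accumulation point of $\{x_k\}_{k\in\K}$. Then $\tilde x>0$ by Theorem \ref{thmint}, and $c(\tilde x)=0$ by Lemma \ref{lemlim}. As $\nabla c(\tilde x)$ has full column rank, we may pass to the limit in $P_kg_k$. This shows that $\nabla\varphi(\tilde x)$ lies in the range of $\nabla c(\tilde x)$.
\end{proof}

The stopping test was used only to ensure $h_0^{\max}>0$, so the theorem also holds with $\kappa_\epsilon=0$. For $\kappa_\epsilon>0$ we next deduce finite termination. Here we require
\begin{equation}\label{pdef}
M_k\succeq b_1I\quad\text{for every }k.
\end{equation}
This is inequality (20) of \cite{QC}. The proofs there apply it at every iteration (see their Lemmas 3.2, 3.3 and 4.5), although Algorithm 2 enforces it only when a shift is made. Theorem \ref{thmmain} did not need it, but Example \ref{ex2} shows that it cannot be dropped from the corollary.

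\begin{corollary}\label{corfin}
Under Assumption \ref{ass} and \eqref{pdef}, Algorithm 3 terminates finitely.
\end{corollary}

\begin{proof}
Suppose not. Along $\K$, \eqref{energy} and \eqref{pdef} give $t_k\to0$, hence $d_k\to0$ and $c_{k+1}\to0$. By \eqref{comp}, $X_{k+1}y_k\to\mu e$. As $\kappa_\sigma>1$, it follows that $z_{k+1}=y_k$ for large $k\in\K$. Equation \eqref{stat} and the bound on $(A_k^TA_k)^{-1}$ show that $\lambda_{k+1}$ is bounded. So \eqref{stat} and uniform continuity give $\nabla f_{k+1}+A_{k+1}\lambda_{k+1}-z_{k+1}\to0$. Thus $E_\mu(x_{k+1},\lambda_{k+1},z_{k+1})\to0$, and the test in Step 1 is eventually met.
\end{proof}

Finally we obtain \cite[Theorem 4.9]{QC} by the usual normalization of multipliers.

\begin{theorem}\label{thmout}
Let Assumption \ref{ass} hold for the sequence of all iterates from the successive calls of Algorithm 3. If Algorithm 1 makes infinitely many outer iterations, then $\{\hat x_j\}$ has an accumulation point, and every such point is a KKT point of \eqref{nlp}. Under \eqref{pdef}, this covers every run that does not terminate finitely.
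\end{theorem}

\begin{proof}
The last assertion follows from Corollary \ref{corfin}, and accumulation points exist by (A1). Let $\tilde x$ be one, and put $N_j=1+\|\hat\lambda_j\|_1+\|\hat z_j\|_1$. Along a subsequence, $\hat x_j\to\tilde x$ and $(1,\hat\lambda_j,\hat z_j)/N_j\to(\omega,\lambda,z)\neq0$, with $\omega\geq0$ and $\tilde x,z\geq0$. Since $s_d,s_c\leq N_j$ and $E_{\mu_{j-1}}(\hat x_j,\hat\lambda_j,\hat z_j)\leq\kappa_\epsilon\mu_{j-1}\to0$, we get
\[
\omega\nabla f(\tilde x)+\nabla c(\tilde x)\lambda-z=0,\qquad\tilde Xz=0,\qquad c(\tilde x)=0.
\]
If $\omega=0$, then (A4) forces $(\lambda,z)=0$, which is impossible. So $\lambda/\omega$ and $z/\omega$ are KKT multipliers at $\tilde x$.
\end{proof}

\section{Further remarks}

The following examples are not used in the proof. Both satisfy Assumption \ref{ass}, and they explain why our two conventions on the regularization have to be stated.

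\begin{example}[Unbounded shifts]\label{ex1}
When $r_k=0$ and $h_k\geq1$, the threshold $\nu_k^{\min}$ of \cite{QC} is at least $\min\{\nu_{\min},\kappa_\nu\min(\kappa_1,\kappa_2)/M_\nu\}$, where $\nu_{\min},\kappa_\nu,M_\nu$ are positive parameters. Take $\nu_0$ below this number and $\kappa_\epsilon\mu<2$. Let
\[
f=0,\quad c(x)=x^{(1)}+x^{(2)}-1,\quad x_0=(1,5),\quad z_0=\mu X_0^{-1}e,\quad H_k=I-\beta ee^T,
\]
with $\beta>1+1/\nu_0+\kappa_\sigma\mu/9$.

Suppose that $x_k^{(2)}-x_k^{(1)}\geq3+2^{-k}$, as is true for $k=0$. Then $h_k>2$ and $v_k=-h_ke/2$. The last diagonal entry of the unshifted $M_k$ is negative, so a shift is made. Choose it so large that also $\|t_k\|_1\leq\kappa_22^{-k-1}$. Then $d_k<0$ and $g_k<0$, so \eqref{htype} holds. Since $c$ is affine, the first trial step is accepted, and $x_{k+1}^{(2)}-x_{k+1}^{(1)}\geq3+2^{-k-1}$. The iterates therefore decrease to a point with $x^{(2)}\geq3$. This point satisfies (A4) but is infeasible.
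\end{example}

\begin{example}[Failure of \eqref{pdef}]\label{ex2}
Take $\mu=\nu_0=1$, $\sigma_2=2$, $D=\min\{\kappa_1,\tau\}/8$, and
\[
f(x)=x^{(1)}+x^{(2)},\quad c(x)=x^{(1)}-1,\quad x_0=(1+s_0,1),\quad\lambda_0=1,\quad z_0=X_0^{-1}e.
\]
For small $s_0\neq0$ we have $h_0^{\max}\geq1/2$. At $x_k=(1+s_k,1)$ with $s_k\neq0$, pick $D_k\in[D,2D]$ such that $D_k/|s_k|$ is not a power of $2$. Choose $H_k=\mathrm{diag}(\eta_k,1)$ so that the first diagonal entry of $M_k$, with $\nu_k=1$ and $\zeta_k=0$, equals $|s_k+s_k/(1+s_k)|/D_k$. Then $M_k$ is positive definite, and $M_kd_k=-g_k-A_kc_k$ gives $d_k=(-D_k\operatorname{sign}s_k,0)$.

For small $|s_k|$, \eqref{ftype} holds, $\alpha_k^{\max}=1$, and backtracking ends with $s_{k+1}\neq0$. Since $\varphi_k=2+s_k-\ln(1+s_k)$ decreases, all $|s_k|$ stay as small as we wish if $|s_0|$ is small enough. In particular $z_k$ and $H_k$ are bounded. By \eqref{comp} and \eqref{reset}, $|x_k^{(1)}y_k^{(1)}-1|\geq D/(2\kappa_\sigma)$. As $x_{k+1}^{(1)}/x_k^{(1)}$ is close to $1$,
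\[
|x_{k+1}^{(1)}z_{k+1}^{(1)}-1|\geq\min\{D/(4\kappa_\sigma),\ 1-1/\kappa_\sigma\}.
\]
So for small $\kappa_\epsilon$ the inner loop never ends. Its accumulation points have $x^{(2)}=1$, and none of them is a KKT point of \eqref{nlp}.
\end{example}

\end{document}
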